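# Sharp Small-Viscosity Thresholds for Newton's Method for Viscous Hamilton–Jacobi Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurate an initial guess must be, in the worst case, for Newton's method for $u_t+H(x,Du)=\varepsilon\Delta u$ to converge at a speed independent of $\varepsilon$. For smooth, possibly nonconvex Hamiltonians with bounded derivatives in $p$, values and gradients converge quadratically, without smoothing, if the initial residual is at most $c\varepsilon$ or the initial gradient error is at most $c\sqrt\varepsilon$. Both orders are optimal. We construct one quasiconvex Hamiltonian on the line and one smooth initial datum, whose solution develops a shock layer, together with guesses whose residual is $O(\varepsilon)$, or whose error is $O(\sqrt\varepsilon)$, in every $C^j$ norm. From these guesses, the gradient error stays above $1/2$ for order $1/\varepsilon$ steps, and the uniform error grows to order one. This step count matches the global upper bound.

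## 1. Introduction

Newton's method replaces a viscous Hamilton–Jacobi equation by a sequence of linear parabolic problems. For Hamiltonians of control type, it is Howard's policy iteration [10]. When the viscosity is small, the cost of the method depends on how the number of linear problems grows as the viscosity vanishes.

Fix $T>0$ and $0<\varepsilon\le1$, and consider
$$u_t+H(x,Du)=\varepsilon\Delta u\quad\text{in }\mathbb R^n\times(0,T),\qquad u(\cdot,0)=g.\tag{1.1}$$
For $\varepsilon=1$, Gomes, Guo, Kim, Tran, and Zhang [4] proved global geometric convergence and local quadratic convergence without assuming convexity. For small $\varepsilon$, they introduced a Nash–Moser variant. Their criterion [4, Theorem 6.1], with the exponents chosen in its proof, requires a guess bounded in $C^{j+6}$ and a residual of size at most $\varepsilon^{3/2}$ in $C^j$. These results raise the following question.

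**Problem 1.** How small must the initial error or residual be for Newton's method to converge uniformly in $\varepsilon$? How slow can the method be when this condition fails?

Convergence rates for policy iteration with fixed diffusion appear in [5, 6, 8, 9]. Schemes with viscosity of the order of the mesh size $h$ are studied in [2, 12]. Cho and Kim [2] obtain a sufficient iteration count of order $h^{-1}\log(1/h)$ and claim no matching lower bound. Lower bounds for finite decision processes, such as [16], use instances of growing size, whereas our equation is fixed apart from $\varepsilon$. Smallness conditions for singularly perturbed Nash–Moser problems are studied in [1, 3, 14].

We solve Problem 1 up to constants for Hamiltonians with the global derivative bounds used in [4]. Write $R_0$ for the residual of the guess $u^0$. Theorem 3.2 gives quadratic convergence of the unsmoothed iteration, with constants independent of $\varepsilon$, if
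$$\|R_0\|_\infty\le c\,\varepsilon\qquad\text{or}\qquad\|D(u^0-u)\|_\infty\le c\sqrt\varepsilon .$$
No bound on higher derivatives of the guess enters the estimate.

Our main result, Theorem 5.1, shows that both conditions are sharp even when smallness is measured in $C^j$, for any $j$. For one nonconvex Hamiltonian on the line and one initial datum, there are guesses with
$$\|R_0\|_{C^j}\le C_j\,\varepsilon\qquad\text{or}\qquad\|u^0-u\|_{C^j}\le C_j\sqrt\varepsilon$$
for which
$$\|u^k-u\|_\infty\ge c\qquad\text{when }c_1/\varepsilon\le k\le c_2/\varepsilon .$$
By Proposition 3.1, $O(1/\varepsilon)$ steps always suffice to reach a fixed accuracy. Thus, enlarging only the constant in the smallness condition takes the worst case from quadratic convergence to the largest possible order of iteration count. Theorem 4.1 gives a simpler example of this count, with $H(p)=2p+\sin p$ and a fixed guess of order one.

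The local upper bound uses a PDE form of the small-data BMO estimate for quadratic backward equations [13], together with auxiliary potentials as in [4].

For the lower bound, we displace a viscous shock by a few shock widths. The Newton correction overshoots and leaves a pulse in the gradient, which moves upstream by order $\varepsilon$ per step. Short pulses shrink and long pulses grow. A shooting argument of Ważewski type [15] keeps the pulse near its critical length until it is a fixed distance from the shock, and then lets it grow. We transfer this stationary construction to the Cauchy problem with exponential weights, as in the stability theory of fronts [11]. The iterates are not controlled at early times, so we build the barrier from the iterate itself.

Section 2 defines the iteration, and Section 3 proves the upper bounds. Section 4 treats the explicit example. Section 5 proves the main result.

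## 2. Setting and the Newton Iteration

We record the hypotheses, the basic identities, and one standard linear estimate.

### 2.1. Notation and assumptions

We write $\|\cdot\|$ for the supremum norm and $X_T=C_b^{2+\alpha,1+\alpha/2}(\mathbb R^n\times[0,T])$, with $\alpha\in(0,1)$ fixed.

**Assumption 1.** The function $H\in C^3$ is bounded in $C^1(\mathbb R^n\times B(0,R))$ for every $R$, and $D_pH$, $D^2_{pp}H$ are bounded in $C^1(\mathbb R^n\times\mathbb R^n)$. Problem (1.1) has a solution $u\in X_T$.

These are the bounds on $H$ obtained in [4] after a cutoff. Fix $M_1,M_2>0$ with $|D_pH|\le M_1$ and $\|D^2_{pp}H\|_{\rm op}\le M_2$. Suppressing $x$, set
$$\ell(p)=p\cdot D_pH(p)-H(p),\qquad \mathcal B(\bar p,p)=H(\bar p)-H(p)-D_pH(p)\cdot(\bar p-p).$$
Then
$$|\mathcal B(\bar p,p)|\le\min\{2M_1|\bar p-p|,\ \tfrac12M_2|\bar p-p|^2\}.\tag{2.1}$$

### 2.2. Newton's method

Define
$$f[v]=v_t+H(x,Dv)-\varepsilon\Delta v,\qquad \mathcal N(v,p)=v_t+D_pH(p)\cdot Dv-\ell(p)-\varepsilon\Delta v .$$
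A guess $u^0\in X_T$ is *admissible* if $u^0(\cdot,0)=g$. Its Newton sequence in $X_T$ is defined by
$$\mathcal N(u^{k+1},Du^k)=0,\qquad u^{k+1}(\cdot,0)=g.$$
Put $R_k=f[u^k]$ and $\mathcal L_k=\partial_t+D_pH(Du^k)\cdot D-\varepsilon\Delta$. Direct substitution gives
$$\begin{aligned}
\mathcal L_k(u^{k+1}-u^k)&=-R_k,&\mathcal L_k(u^{k+1}-u)&=\mathcal B(Du,Du^k),\\
R_{k+1}&=\mathcal B(Du^{k+1},Du^k),&\mathcal L_ku^k&=\ell(Du^k)+R_k,
\end{aligned}\tag{2.2}$$
and $\mathcal L_k(u^{k+1}-v)=-\mathcal N(v,Du^k)$ for every smooth $v$.

We use the following standard estimate [7]. If $z_t+b\cdot Dz-\Delta z=F$ with $|b|\le3$, and $\mathcal C=B(x,1)\times[(t-1)_+,t]$, then
$$|Dz(x,t)|\le C_n\Big(\sup_{\mathcal C}(|z|+|F|)+\mathbf 1_{\{t\le1\}}\sup_{B(x,1)}|Dz(\cdot,0)|\Big),\tag{2.3}$$
where $C_n\ge1$ depends only on $n$.

In Sections 4 and 5, $n=T=1$ and $H=H(p)$. The proofs there use the *rescaled* functions $\varepsilon^{-1}v(\varepsilon x,\varepsilon t)$. This makes the viscosity $1$ and the horizon $1/\varepsilon$, and preserves gradients, residuals, and Newton's method. For time-independent functions with derivatives $p$ and $p^+$, a Newton step becomes
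$$(p^+)'=H(p)+H'(p)(p^+-p).\tag{2.4}$$

## 3. Upper Bounds

We first make the viscosity dependence of the global estimate explicit. We then prove the local criterion. Throughout, $v^k=u^k-u$.

### 3.1. Global convergence

The next statement is a version of [4, Theorem 3.1].

**Proposition 3.1.** *Under Assumption 1, every admissible guess satisfies*
$$\|Dv^k\|\le e^{25M_1^2T/\varepsilon}\,2^{-k}\|Dv^0\|,\qquad \|v^{k+1}\|\le2M_1T\|Dv^k\|.$$

*Proof.* The second bound follows from (2.1), (2.2), and the maximum principle. Moreover,
$$|(\partial_t-\varepsilon\Delta)v^{k+1}|\le M_1|Dv^{k+1}|+2M_1|Dv^k|.$$
Each directional derivative of the heat kernel has $L^1$ norm $(\pi\varepsilon t)^{-1/2}$. Hence Duhamel's formula shows that $N_k=\sup_te^{-25M_1^2t/\varepsilon}\|Dv^k(\cdot,t)\|$ satisfies $N_{k+1}\le\frac15(N_{k+1}+2N_k)$. Thus $N_{k+1}\le N_k/2$. ∎

### 3.2. Local quadratic convergence

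**Theorem 3.2 (Viscosity-uniform criterion).** *Under Assumption 1, let $u^0$ be admissible and suppose that*
$$q:=2M_2\min\Big\{\frac T\varepsilon\|R_0\|,\ \sqrt{\frac T\varepsilon}\,\|Dv^0\|\Big\}\le\frac12 .$$
*Then, for all $k\ge1$,*
$$\|v^k\|\le\frac{\varepsilon}{M_2}\,q^{2^k},\qquad \|Dv^k\|\le\Big(\frac{4C_n^2M_1}{M_2}+\|Dv^0\|\Big)q^{2^{k-1}}.$$

*Proof.* Let $\xi_k\ge0$ solve $\mathcal L_k\xi_k=|R_k|$ with zero initial data. Set $\eta_k=\|\xi_k\|$ and $\alpha_k=M_2\eta_k/\varepsilon$. If $\eta_k=0$, then $u^k=u$, so we may assume $\eta_k>0$.

**Step 1.** *If $\alpha_k\le1/4$, then $\alpha_{k+1}\le2\alpha_k^2$.*

Put $h=u^{k+1}-u^k$, so that $|h|\le\xi_k\le\eta_k$. Define
$$\Psi=2\eta_k\xi_k-\tfrac12\xi_k^2-\tfrac12h^2 .$$
Then $0\le\Psi\le\frac32\eta_k^2$, $|D\Psi|\le\eta_k(2|D\xi_k|+|Dh|)$, and
$$\mathcal L_k\Psi=(2\eta_k-\xi_k)|R_k|+hR_k+\varepsilon|D\xi_k|^2+\varepsilon|Dh|^2\ge\varepsilon|D\xi_k|^2+\varepsilon|Dh|^2 .$$
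The drifts of $\mathcal L_k$ and $\mathcal L_{k+1}$ differ by at most $M_2|Dh|$. Completing a square, we obtain
$$\mathcal L_{k+1}\Psi\ge\varepsilon(1-\alpha_k-\alpha_k^2)|Dh|^2\ge\frac\varepsilon2|Dh|^2\ge\frac{\varepsilon}{M_2}|R_{k+1}|.$$
Therefore $\xi_{k+1}\le M_2\Psi/\varepsilon$, which proves the claim.

**Step 2.** *We have $2\alpha_1\le q^2$.*

If the first term attains the minimum, then $2\alpha_0\le q$ and Step 1 applies. Otherwise, put $\delta=\|Dv^0\|$ and $\eta=M_2T\delta^2/2$, so that $M_2\eta/\varepsilon=q^2/8\le1/32$. By (2.2), $|\mathcal L_0v^1|\le\eta/T$ and $|v^1|\le\eta$. Hence
$$\mathcal L_1\big(-\tfrac12(v^1)^2\big)\ge-\frac{\eta^2}T-M_2\eta(|Dv^1|+\delta)|Dv^1|+\varepsilon|Dv^1|^2\ge-\frac{2\eta^2}T+\frac\varepsilon2|Dv^1|^2 .$$
Since $|R_1|\le M_2|Dv^1|^2+2\eta/T$, comparison gives $\eta_1\le4M_2\eta^2/\varepsilon+2\eta\le3\eta$. This proves the claim.

**Step 3.** *The error bounds.*

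We now have $2\alpha_k\le q^{2^k}$ for $k\ge1$. The function $\psi=2\xi_k-\xi_k^2/(2\eta_k)$ satisfies
$$\mathcal L_k\psi\ge|R_k|+\frac{\varepsilon}{\eta_k}|D\xi_k|^2\ge|R_k|+\frac{M_2}2|D\psi|^2 .$$
Thus $f[u^k-\psi]\le0\le f[u^k+\psi]$, and comparison gives $\|v^k\|\le\frac32\eta_k$.

Finally, apply (2.3) to $v^{k+1}(\varepsilon rx,\varepsilon r^2t)$ with $r=q^{2^k}/(2C_nM_1)$. This gives
$$\|Dv^{k+1}\|\le C_n\Big(\frac{\|v^{k+1}\|}{\varepsilon r}+2M_1r\|Dv^k\|\Big)\le q^{2^k}\Big(\frac{2C_n^2M_1}{M_2}+\|Dv^k\|\Big).$$
By induction, $\|Dv^k\|\le\max\{2C_n^2M_1/M_2,\|Dv^0\|\}$. Substitution completes the proof. ∎

**Remark 1.** The hypotheses of [4, Theorem 6.1] imply $\|R_0\|\le\theta_0^{1-a}\varepsilon$ in its notation, with $a>1$ and $\theta_0$ large. Under Assumption 1, smoothing is therefore unnecessary there for the convergence of values and gradients. We do not claim the higher-derivative estimates of that theorem.

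## 4. An Explicit Slow Iteration

The scalar Newton iteration for $2p+\sin p=0$ has the cycle $\pm\pi$. We show that the parabolic iteration follows this cycle for order $1/\varepsilon$ steps.

**Theorem 4.1.** *Let $n=T=1$, $H(p)=2p+\sin p$, and $g=0$, so that $u=0$. There are a smooth admissible guess and $c>0$, both independent of $\varepsilon$, such that $\|u^k\|\ge1/16$ for all small $\varepsilon$ and all $k\le c/\varepsilon$.*

*Proof.* Choose a smooth $\phi$ with $0\le\phi'\le\pi$, $\phi=0$ on $(-\infty,0]$, and $\phi'=\pi$ on $[1/16,\infty)$. Let $u^0$ be $\phi(x)$ times a smooth cutoff that equals $1$ for $x\le1$, $t\ge1/2$ and vanishes for $t=0$ and for $x\ge2$.

After rescaling, set $p_0(x)=\phi'(\varepsilon x)$ and solve (2.4) by
$$p_{k+1}(x)=\int_x^\infty\ell(p_k(y))\exp\Big(-\int_x^yH'(p_k)\Big)dy .$$
Here $1\le H'\le3$, $|\ell(p)|\le2|p|$, $|\ell|\le\pi$ on $[-\pi,\pi]$, and $\ell(\pm\pi)=\mp\pi$. By induction,
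$$|p_k|\le\pi\min\{1,3^ke^{x/4}\},\qquad p_k=(-1)^k\pi\quad\text{for }x\ge1/(16\varepsilon).$$
Put $w^k=u^k-\int_{-\infty}^xp_k$ and $\omega=\exp\big(\frac x4-\frac t8+\frac1{16\varepsilon}\big)$. Then $\mathcal L_k\omega\ge\omega/16$ and $|w^0_x|\le C\omega$. Also,
$$|\mathcal L_kw^{k+1}|\le C|w^k_x|,\qquad |w^{k+1}|+|w^{k+1}_x|\le C3^k\omega\quad\text{at }t=0.$$
The maximum principle and (2.3) give $|w^k_x|\le K^{k+1}\omega$ for a fixed $K$. At $t=1/\varepsilon$ and $x\le1/(8\varepsilon)$, we have $\omega\le e^{-1/(32\varepsilon)}$. In the original variables, it follows that $|u^k_x(\cdot,1)-(-1)^k\pi|\le1$ on $[1/16,1/8]$ for $k\le c/\varepsilon$. Integrating in $x$ proves the theorem. ∎

## 5. Slow Convergence from Accurate Initial Guesses

We now show that the same iteration count occurs just outside the range of Theorem 3.2.

### 5.1. The lower bound

**Theorem 5.1 (Sharpness of both thresholds).** *Let $n=T=1$. There exist a smooth, coercive, quasiconvex $H=H(p)$ satisfying Assumption 1, functions $g\in C_c^\infty(\mathbb R)$ and $F,\varphi\in C_c^\infty(\mathbb R\times(0,1))$, and positive constants $c,C,\varepsilon_0$, and $c_1<c_2$ with the following property. For every $0<\varepsilon\le\varepsilon_0$, there is an admissible guess of each of the forms*
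$$\text{(R)}\quad f[u^0]=A\varepsilon F,\qquad\qquad\text{(E)}\quad u^0=u+\sqrt{A\varepsilon}\,\varphi,$$
*where $A\in(0,C]$ depends on $\varepsilon$ and on the form, whose Newton sequence satisfies*
$$\|u^k_x-u_x\|\ge\tfrac12\quad\text{for }2\le k\le\frac{c_2}\varepsilon,\qquad\quad \|u^k-u\|\ge c\quad\text{for }\frac{c_1}\varepsilon\le k\le\frac{c_2}\varepsilon .$$

**Remark 2.** In case (R), comparison gives $\|u^0-u\|\le C\varepsilon$, so the iteration amplifies the error by a factor of order at least $1/\varepsilon$. Case (E) shows that, with viscosity $\varepsilon$, the radius in [4, Theorem 3.2] cannot exceed $C\sqrt\varepsilon$ and the constant in [4, Theorem 3.1] is at least $e^{c/\varepsilon}$.

**Remark 3.** The theorem concerns the worst case of the undamped iteration and uses nonconvexity. The guesses contain a shock layer, so they are not bounded in $C^2$ uniformly in $\varepsilon$. We do not determine the threshold for uniformly smooth guesses.

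The next three subsections construct the Hamiltonian, a stationary orbit, and the barriers used in the proof.

### 5.2. The Hamiltonian and its shock profile

Let $\beta>0$ be sufficiently small, and put $P=\beta^{-4}$ and $Q=P+1/\beta$. Through the proof of Lemma 5.3, all constants, including those in $O(\cdot)$, are independent of $\beta$.

Fix a smooth, even, convex $\rho$ with $\rho(p)=|p|$ for $|p|\ge1$. Choose a smooth $S$ such that:

- $S(0)=0$ and $0\le S'\le1$;
- $S'\ge1-\beta$ on $[-1,1]$, and $S''$ is a positive constant near $0$;
- $S=-1$ on $(-\infty,-1-\beta]$, $S=1$ on $[1+\beta,2/\beta]$, and $S'=1$ on $[3/\beta,\infty)$.

To construct $S$, take $S'\in[1-\beta/2,1-\beta/4]$ on $[-1,1]$ and complete the rise on the two adjacent intervals of length $\beta$. Define
$$H(p)=\beta(\rho(p)-P)+S(p-P).$$
This function is coercive and quasiconvex, with zeros $-Q$ and $P$. It equals $\beta(\rho(p)-Q)$ for $p\le P-1-\beta$.

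**Lemma 5.2.** *We have $|H'|\le2$, the functions $H'$ and $\ell$ are bounded and Lipschitz, and*
$$\ell\ge\beta P-C/\beta,\qquad\mathcal B\ge-C/\beta .$$

*Proof.* The function $H''$ has compact support. With $d=p-P$,
$$\ell(p)=\beta P+\beta(p\rho'(p)-\rho(p))+PS'(d)+\big(dS'(d)-S(d)\big).$$
Here $|p\rho'-\rho|\le1$ and $|dS'-S|\le C/\beta$, which gives the bound on $\ell$. The convex term $\beta\rho$ contributes nonnegatively to $\mathcal B$. Since $S(\bar d)\ge\bar d_+-C/\beta\ge S'(d)\bar d-C/\beta$, the contribution of $S$ is at least $-C/\beta$. ∎

Let $p_*$ solve $p_*'=H(p_*)$ with $p_*(0)=0$. It decreases from $P$ to $-Q$. Define $x_*$ by $p_*(x_*)=P-1$; then $x_*<-201$ for small $\beta$. To each function $p$, associate
$$d(s)=p(x_*-s)-P,$$
so that $s$ increases upstream. A dot denotes $d/ds$. The equation for $p_*$ gives
$$\begin{gathered}
|p_*'|\le\beta Q,\qquad|p_*(\pm200)|\ge199\beta Q,\qquad|p_*'|\asymp\beta Qe^{-\beta|x|}\ \text{ for }x\ge x_*+1,\\
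d_*(-1)=-2+O(\beta),\qquad|d_*(s)|\le e^{-s}\ \text{ for }s\ge0 .
\end{gathered}\tag{5.1}$$

### 5.3. The stationary iteration

Consider the following conditions on a bounded smooth function $p$, with $\varsigma=\pm1$.

- **(P1)** $p\ge1$ for $x\le-200$, and $p\le-1$ for $x\ge200$.
- **(P2)** $d\le-1$ for $s\le m$, and $d\le-1-\beta$ for $s\le m-2\beta$.
- **(P3)** $|d(s)|\le e^{-(s-r)/2}$ for $s\ge r$.
- **(P4)** $|d|\le1$ on $[m,l]$, and $\int_m^l|d|\,ds\le5$.
- **(P5)** $1\le\varsigma d\le2/\beta$ on $[l,r]$, and $\varsigma d\ge1+\beta$ on $[l+2\beta,r-2\beta]$.

We call $p$ a *front* if (P1)–(P3) hold with $r=m\in[2.9,5.1]$. We call it a *pulse* if all five conditions hold with $|m|\le0.1$ and $1.9\le l<r$. The *length* of a pulse is $\lambda=r-l$.

Equation (2.4) has a one-parameter family of solutions. We select one by either of the rules
$$\text{(A)}\quad\int_{\mathbb R}(p^+-p_*)\,dx=0,\qquad\qquad\text{(B)}\quad p^+(-200)=p_*(-200).$$

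**Lemma 5.3 (One step).** *Let $p$ be a front or a pulse with $\lambda\ge2$. Select $p^+$ by (A) or (B), using (A) only for fronts and for pulses with $\lambda\le4$. Then $p^+$ is a pulse, $d^+$ crosses the level $\varsigma^+$ transversally at $l^+$ and $r^+$, and*
$$|p^+-p_*|\le C\beta^2Qe^{-\beta|x|}\qquad\text{for }x\ge x_*+1.\tag{5.2}$$
*If $p$ is a front, then $l^+=2+O(\beta)$ and $\lambda^+=m-2+\log(m-1)+O(\beta)$. If $p$ is a pulse, then $l^+\ge l+\frac12$, $r\le r^+\le r+2\log(2/\beta)$, and*
$$\lambda^+<2\quad\text{if }\lambda=2,\qquad\qquad\lambda^+\ge\lambda+\tfrac1{10}\quad\text{if }\lambda\ge4.\tag{5.3}$$

*Proof.* Let $p^\circ$ be the solution selected by (B), and put $E(x)=\exp\int_{-200}^xH'(p)$. Every solution is $p^+=p^\circ+\kappa E$. We first treat $|\kappa|\le C_*\beta^2Q$, allowing constants to depend on $C_*$. Step 4 fixes $C_*$ using only the case $\kappa=0$.

**Step 1.** *The region $x\ge x_*+1$.*

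We have
$$(p^+-p_*)'=H'(p)(p^+-p_*)-\mathcal B(p_*,p).\tag{5.4}$$
In this region, $p,p_*\le P-1-\beta$. By (P1), $\mathcal B(p_*,p)$ vanishes for $|x|\ge200$. For $|x|\le200$, it is at most $\beta(2|p_*|+2)\le C\beta^2Q$. Also $|H'(p)|\le\beta$, with $H'(p)=-\beta\operatorname{sgn}x$ for $|x|\ge200$. Thus $E\asymp e^{-\beta|x|}$, and (5.2) follows.

By (5.1), the right side of (5.2) is at most $C\beta|p_*'|$, and $|p_*'|\le1+\beta|d_*|\le|d_*|$ here. Hence $p^+$ satisfies (P1) in this region, $d^+\le-3/2$ for $s\le-1$, and $d^+(-1)=-2+O(\beta)$.

For $s\ge-1$, write $y=d^+$. Equation (2.4) becomes $\dot y=-\beta y-S(d)-S'(d)(y-d)$. In particular,
$$\dot y=\begin{cases}
-y+O(\beta)(|y|+|d|),&|d|\le1,\\
-(\beta+S'(d))y-(1-S'(d))\operatorname{sgn}d+O(\beta),&1\le|d|\le1+\beta,\\
-\beta y-\operatorname{sgn}d,&|d|\ge1+\beta .
\end{cases}\tag{5.5}$$
The middle case occurs, apart from points with $|d|=1$, only in the intervals of length $2\beta$ specified in (P2) and (P5). Consequently, $y=s-1+O(\beta)$ on $[-1,m]$.

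**Step 2.** *The interval $[-1,r]$.*

If $p$ is a front, then $y$ crosses $-1$ at $m^+=O(\beta)$ and crosses $1$ at $l^+=2+O(\beta)$, with slope $1+O(\beta)$. This gives (P2) and (P4) for $p^+$. Set $\varsigma^+=1$ and $Y=y(r)=m-1+O(\beta)$.

If $p$ is a pulse, (5.5) gives
$$y=-(1-m)e^{m-s}+O(\beta)\qquad\text{on }[m,l].$$
Since $0.99\le(1-m)e^m\le1$, we have $\dot y\ge1/2$ on $[-1,1/2]$. Thus $y$ crosses $-1$ at a point $m^+$ with $|m^+|\le0.1$, and $|y|\le1$ on $[m^+,l]$. Moreover, $|y(l)|\le e^{-1.9}+O(\beta)\le0.16$. Integrating the first line of (5.5) and using (P4) gives $\int_m^l|y|\le2$.

Put $\varsigma^+=-\varsigma$, $\tilde y=\varsigma^+y$, and $y_0=\tilde y(l)$. On $[l+2\beta,r-2\beta]$, we have $\dot{\tilde y}=1-\beta\tilde y$. On the two remaining parts of $[l,r]$, we have $|\dot{\tilde y}|\le C(1+|\tilde y|)$. Hence $\tilde y$ crosses $1$, with slope $1+O(\beta)$, at
$$l^+=l+1-y_0+O(\beta),$$
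and stays in $[1,2/\beta]$ on $[l^+,r]$. This also gives (P4) for $p^+$. The value $Y=\tilde y(r)$ is at least $1.8$, and
$$Y\le2.16+O(\beta)\quad\text{if }\lambda=2,\qquad Y\ge3.84-O(\beta)\quad\text{if }\lambda\ge4 .$$

**Step 3.** *The region $s\ge r$.*

In both cases, $\dot y=-(1+O(\beta))y$ as long as $|y|\ge1$. Thus $|y|$ returns to $1$ at
$$r^+=r+(1+O(\beta))\log Y .$$
Beyond that point,
$$\tfrac{d}{ds}|y|\le-(1-C\beta)|y|+C\beta e^{-(s-r^+)/2},$$
which proves (P3). The slopes at $l^+$ and $r^+$ give (P5). Since $|y|\le2/\beta$ for $s\ge-1$, (P1) holds everywhere.

The formula for $\lambda^+$ follows for a front. For a pulse,
$$\lambda^+=\lambda-1+y_0+O(\beta)+(1+O(\beta))\log Y .$$
Now (5.3) follows from $1.16+\log2.16<1.94$ and $\log3.84-1.16>0.18$.

**Step 4.** *Rule (A).*

For a front, or for $\lambda\le4$, the preceding steps with $\kappa=0$ give $\int|p^\circ-p_*|\le C\beta Q$. The function $E$ is integrable, and $\int E\ge c/\beta$. Hence (A) determines a unique $\kappa$, and $|\kappa|\le C_*\beta^2Q$ for an absolute constant $C_*$. ∎

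For $a\in[3,5]$, consider the two families
$$\text{(R)}\quad p_0(x)=p_*(x+a),\qquad\qquad\text{(E)}\quad p_0=p_*+(e^a-1)p_*' .$$
Both consist of fronts with $m=a+O(\beta)$. For (R), this is immediate, since $d_0(s)=d_*(s-a)$. For (E), (P1) follows from (5.1) and $e^5-1<148$. In this case, $d_0\le-3/2$ for $s\le0$, $d_0(0)=-e^a+O(\beta)$, and $\dot d_0=-(1+O(\beta))d_0$ for $s\ge0$, which give (P2) and (P3).

**Proposition 5.4 (A long orbit).** *For either family and every integer $k_*\ge1$, there is $a\in[3,5]$ with the following properties. Define $p_k$ by rule (A) for $1\le k\le k_*$ and by rule (B) for $k>k_*$. Then each $p_k$, $k\ge1$, is a pulse, and*
$$2\le\lambda_k\le4\quad(1\le k\le k_*),\qquad\lambda_k\ge4+\frac{k-k_*}{10}\quad(k\ge k_*).$$
*With $C_\beta$ depending only on $\beta$,*
$$\begin{gathered}
k/2\le l_k<r_k\le C_\beta(k+1),\qquad\int|p_k-p_*|\le C_\beta\big(1+(k-k_*)_+\big),\\
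|p_k-p_*|\le C_\beta e^{-\beta|x|}\quad\text{for }|x|\ge C_\beta(k+1).
\end{gathered}\tag{5.6}$$
*For $k\ge2$, we also have $|p_k-p_*|+|p_k'-p_*'|\le C\beta^2Q$ with an absolute constant $C$.*

*Proof.* Under rule (A), the profiles depend continuously on $a$, locally uniformly in $x$. Indeed, the integrals defining $\kappa$ are continuous by the exponential tail bounds. By transversality, $\lambda_k$ is continuous as well.

Since $1+\log2<2$ and $3+\log4>4$, there is an interval $I_1\subset[3,5]$ on which $\lambda_1\in[2,4]$, with the values $2$ and $4$ at its endpoints. Suppose that $I_k$ has this property for $\lambda_k$. By (5.3), $\lambda_{k+1}<2$ at one endpoint and $\lambda_{k+1}>4$ at the other. Hence there is such an interval $I_{k+1}\subset I_k$ for $\lambda_{k+1}$.

Choose $a\in I_{k_*}$ with $\lambda_{k_*}=4$. Lemma 5.3 and (P3)–(P5) give the length bounds and (5.6). They also give $|p_k-p_*|\le C\beta^2Q$ for $k\ge1$. The derivative bound then follows from (5.4) and (2.1). ∎

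### 5.4. Weighted estimates

Fix $\beta$ so small that all preceding estimates hold, as well as (5.10) below. Constants may now depend on $\beta$, but not on $\varepsilon$, $k$, or $k_*$. We use rescaled variables.

Let $G(x)=\min\{Px,-Qx\}$. Translate $p_*$ and all $p_k$ by the same fixed amount so that $\int(p_*-G')=0$, and set $U_*=G+\int_{-\infty}^x(p_*-G')$. Then $f[U_*]=0$, and $U_*-G$, $p_*-G'$, and $p_*'$ are $O(e^{-\beta|x|})$.

For $\varrho\in(0,1)$ to be fixed shortly, choose:

- $g\in C_c^\infty(\mathbb R)$ with $|g'|\le Q$ and $g=G$ for $\varrho\le|x|\le6$;
- $\chi\in C_c^\infty(\mathbb R;[0,1])$ with $\chi=1$ on $[-6,-\varrho]$ and $\chi=0$ on $[\varrho,\infty)$;
- $\zeta\in C_c^\infty((0,1/4))$ with $\int\zeta^2=1$;
- a smooth $\iota:\mathbb R\to[0,1]$ that is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.

For an orbit from Proposition 5.4, put $\mu_k=\int(p_k-p_*)$ and $A=-\mu_0$. Thus $A$ equals $a(P+Q)$ or $(e^a-1)(P+Q)$, and $\mu_k=0$ for $1\le k\le k_*$. Define
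$$\begin{aligned}
Z_0&=U_*-\int_x^\infty(p_0-p_*)-A\chi(\varepsilon x)\int_{\varepsilon t}^1\zeta^2,\\
Z_k&=U_*+\int_{-\infty}^x(p_k-p_*)-\mu_k\,\iota\Big(\frac{x}{1+|\mu_k|}\Big),\qquad k\ge1 .
\end{aligned}$$
There is $C_0\ge Q$, independent of $\varrho$, which for small $\varepsilon$ bounds $|U_*-G|$, all $|\partial_xZ_k|$, and $|Z_k-G|$ for $k\le k_*$. Set
$$\theta=\frac{\beta}{4C_0^2},\qquad\gamma=\min\Big\{1,\frac2{M_2}\Big\},\qquad\varrho=\frac{\gamma\theta}{64C_0}.$$

We will choose $K$ large, then $c_0$ small, and finally $\varepsilon$ small. Put $k_*=\lfloor c_0/\varepsilon\rfloor$ and consider only $k\le2k_*$. Our weight is $\omega=\omega_1+\omega_2$, where
$$\omega_1=e^{\theta G(x)}\tau(t),\qquad\tau(t)=e^{\frac\theta4(\frac1{2\varepsilon}-t)}+K^{-k_*},\qquad\omega_2=e^{4t-6/\varepsilon}\cosh x .$$
The constants in the next three lemmas do not depend on $K$.

Call $\mathcal L=\partial_t+b\,\partial_x-\partial_{xx}$ *admissible* if $|b|\le2$. Every admissible operator satisfies $\mathcal L\omega_2\ge\omega_2$. Also $\tau'/\tau\ge-\theta/4$, and $\omega$ varies by a bounded factor on unit cylinders. Finally, $\omega\ge e^{-\beta|x|}$ for $t\le1/(4\varepsilon)$, and $\omega\ge1/2$ on
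$$\Omega=\{t\le1/(4\varepsilon),\ \varepsilon|x|\notin(\varrho,6)\}.$$
We write $[w]=|w|+|w_x|+|w_t-w_{xx}|$.

**Lemma 5.5 (Initial data).** *Let $w$ be $\varepsilon^{-1}g(\varepsilon x)-U_*$ or $\varepsilon^{-1}g(\varepsilon x)-Z_k$. At $t=0$,*
$$|w|\le\gamma\log(1+\omega_1)+C_1\omega_2,\qquad|w_x|\le C_1\omega.\tag{5.7}$$

*Proof.* The function $w(\cdot,0)$ is $2C_0$-Lipschitz. For small $c_0$, (5.6) gives $|w|+|w_x|\le Ce^{-\beta|x|}$ when $\varrho\le\varepsilon|x|\le6$. This proves the gradient bound.

In that range, $\omega_1\ge e^{\theta/(8\varepsilon)-\beta|x|}$, so the first bound holds for small $\varepsilon$. For $\varepsilon|x|\le\varrho$,
$$|w|\le1+\frac{2C_0\varrho}\varepsilon\le\frac{\gamma\theta}{16\varepsilon}\le\gamma\log\omega_1 .$$
For $\varepsilon|x|\ge6$, we have $|w|\le1+2C_0(|x|-6/\varepsilon)\le C\omega_2$. ∎

The next lemma requires no sign condition on the drift. In the application, $W+w$ is the current iterate, or a modification of it.

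**Lemma 5.6 (Linear estimate).** *Let $\mathcal L$ be admissible and $N\ge1$. Suppose that*
$$|W-G|\le C_0,\qquad|W_x|\le C_0,\qquad\mathcal L(W+w)\ge1,\qquad[w]\le N\omega .$$
*Suppose also that $w$ and $z$ grow at most linearly in $x$ and satisfy (5.7). If $|\mathcal Lz|\le C_2\min\{1,N\omega\}$, then $[z]\le C_3N\omega$, where $C_3$ is independent of $N$, $\mathcal L$, and $\varepsilon$.*

*Proof.* Put $B=8Ne^{\theta(W+C_0)}\tau$ and $\sigma=B/(1+B)$. Then $8N\omega_1\le B\le CN\omega_1$, and
$$\mathcal L\log(1+B)=\sigma\Big(\theta\mathcal LW+\frac{\tau'}\tau\Big)-\sigma(1-\sigma)\theta^2W_x^2\ge\sigma\theta\Big(\mathcal LW-\frac12\Big).$$
Since $|\mathcal Lw|\le2N\omega$, we have $(1-\sigma)|\mathcal Lw|\le\sigma/4+2N\omega_2$. Define
$$\Xi=\log(1+B)+\theta w+(C_1+2)N\omega_2 .$$
Splitting $\mathcal Lw=\sigma\mathcal Lw+(1-\sigma)\mathcal Lw$ and using $\mathcal L(W+w)\ge1$, we obtain
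$$\mathcal L\Xi\ge\frac{\sigma\theta}4+N\omega_2\ge c\min\{1,N\omega\}.$$
By (5.7) and $\theta\le1/2$, we have $\Xi\ge|z|/2$ at $t=0$. Moreover, $\Xi$ grows exponentially as $|x|\to\infty$. The maximum principle gives $|z|\le C\Xi\le CN\omega$. Estimate (2.3) and the bound on $\mathcal Lz$ complete the proof. ∎

We now define the guesses in the original variables. Set
$$F(x,t)=\zeta(t)^2\chi(x),\qquad\varphi(x,t)=\sqrt{2/H''(P)}\,\zeta(t)\,x\chi(x).$$
In case (R), let $u^0$ be the classical solution of $f[u^0]=A\varepsilon F$ with initial datum $g$. In case (E), we shift the index: the guess is $u^{-1}=u+\sqrt{A\varepsilon}\,\varphi$, and $u^0$ is its first Newton iterate.

**Lemma 5.7 (Start of the iteration).** *In both cases, after rescaling,*
$$[u-U_*]+[u^0-Z_0]\le C\omega .$$

*Proof.* **Step 1.** *The solution and case (R).*

Let $(v,Z)$ be $(u,U_*)$ or, in case (R), $(u^0,Z_0)$. In the latter case, $p_0$ is a translate of $p_*$, so in both cases
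$$|f[v]-f[Z]|\le C\varepsilon\mathbf 1_\Omega.\tag{5.8}$$
Let $\mathcal L$ have drift $H'(Z_x)$. By Lemma 5.2, $\mathcal LZ=\ell(Z_x)+f[Z]\ge1$. Thus $B=e^{\theta(Z+C_0)}\tau$ satisfies $\mathcal LB\ge\theta B/2$ and $\omega_1\le B\le C\omega_1$. For $\psi=\gamma\log(1+B)$,
$$\mathcal L\psi=\frac{\gamma\mathcal LB}{1+B}+\frac{\psi_x^2}\gamma\ge\frac{\gamma\theta}2\frac B{1+B}+\frac{M_2}2\psi_x^2 .$$
Using (2.1) and $|H'|\le2$, we obtain
$$\pm\big(f[Z\pm(\psi+C_1\omega_2)]-f[Z]\big)\ge c\min\{1,\omega\}.$$
For small $\varepsilon$, this dominates (5.8). Comparison and (5.7) give $|v-Z|\le C\omega$. By the mean value theorem, $v-Z$ solves an admissible linear equation with source bounded by (5.8). Hence (2.3) gives $[v-Z]\le C\omega$.

**Step 2.** *Case (E).*

Put $\delta=u^{-1}_x-u_x=O(\sqrt\varepsilon)$. The maximum principle gives $|u_x|\le Q$, so
$$\mathcal L_{-1}u=\ell(u_x)+O(\sqrt\varepsilon)\ge1 .$$
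We apply Lemma 5.6 with $W=U_*$, $w=u-U_*$, and $z=u^0-Z_0$. Since $\mathcal L_{-1}z=-\mathcal N(Z_0,u_x+\delta)$ is bounded and $|u_x-p_*|\le C\omega$, it suffices to prove
$$|\mathcal N(Z_0,p_*+\delta)|\le C\omega.\tag{5.9}$$
This holds on $\Omega$ by boundedness. If $t>1/(4\varepsilon)$ or $x>\varrho/\varepsilon$, the left side vanishes, because $(p,p^+)=(p_*,p_0)$ solves (2.4).

In the remaining region, $-6<\varepsilon x<-\varrho$ and $\delta^2=2A\varepsilon\zeta(\varepsilon t)^2/H''(P)$. As $H$ is quadratic near $P$,
$$\mathcal N(Z_0,p_*+\delta)=A\varepsilon\zeta(\varepsilon t)^2-\mathcal B(P,P+\delta)+O(e^{-\beta|x|})=O(e^{-\beta|x|}).$$
This proves (5.9). ∎

### 5.5. Proof of the lower bound

*Proof of Theorem 5.1.* Put $w^k=u^k-Z_k$. We show that, for a sufficiently large fixed $K$,
$$[w^k]\le K^{k+1}\omega,\qquad0\le k\le2k_* .$$
Lemma 5.7 gives the case $k=0$. Assume the bound at step $k<2k_*$, and set $N=K^{k+1}$.

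**Step 1.** *The positivity condition.*

The residual $R_k$ is either a value of $\mathcal B$ or, for $k=0$ in case (R), nonnegative. By (2.2) and Lemma 5.2,
$$\mathcal L_ku^k\ge\beta P-C/\beta\ge1 .$$
For $k\le k_*$, take $W=Z_k$, so that $W+w^k=u^k$. For $k>k_*$, take $W=U_*$. The last estimate of Proposition 5.4 gives
$$\mathcal L_k(W+w^k)=\mathcal L_ku^k-\mathcal L_k(Z_k-U_*)\ge\beta P-C/\beta-C\beta^2Q\ge1.\tag{5.10}$$
The constants in these two displays are absolute, so the inequalities hold for small $\beta$.

**Step 2.** *The source term.*

The defect $\mathcal N(Z_{k+1},\partial_xZ_k)$ is uniformly bounded. It is supported in $\Omega$ for $k=0$, and vanishes for $1\le k<k_*$. For $k\ge k_*$, it is supported in $0\le x\le C(1+k-k_*)$, by (5.6). On this set,
$$N\omega\ge K^{1+k-k_*}e^{-C\theta Q(1+k-k_*)}\ge1$$
when $K$ is large. Since $H'$ and $\ell$ are bounded and Lipschitz,
$$|\mathcal L_kw^{k+1}|\le|\mathcal N(Z_{k+1},\partial_xZ_k)|+C\min\{1,|w^k_x|\}\le C_2\min\{1,N\omega\},$$
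with $C_2$ independent of $K$. Lemma 5.6 gives $[w^{k+1}]\le C_3N\omega$. Choosing $K\ge C_3$ closes the induction.

**Step 3.** *Evaluation on the pulse.*

For $k\ge1$, let $J_k$ be the interval in $x$ corresponding to $s\in[l_k,r_k]$. By (5.6), $J_k\subset[-1/\varepsilon,\,C-k/2]$, and $J_k$ lies in $\{x<0\}$. At $t=1/\varepsilon$ and $x\in J_k$,
$$K^{k+1}\omega\le K^{k+1}\big(e^{-\theta/(8\varepsilon)}+e^{-1/\varepsilon}\big)+CK^{k+1-k_*}e^{-\theta Pk/2}.$$
Choose $c_0$ with $2c_0\log K<\theta/8$, and choose $c'\in(0,1]$ with $c'\log K\le\theta P/4$. The right side then tends to zero uniformly for $k\le(1+c')k_*$. For its last term, it suffices to check the two endpoints of this range.

Together with Lemma 5.7, this gives
$$u^k_x-u_x=p_k-p_*+o(1)\qquad\text{on }J_k\times\{1/\varepsilon\}.$$
On $[l_k,r_k]$, we have $\varsigma_kd_k\ge1$ and $|d_*|\le e^{-1.9}$. Thus $u^k_x-u_x$ has constant sign and absolute value at least $1/2$ on $J_k$. Integrating over $J_k$ and returning to the original variables, we obtain
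$$\|u^k_x-u_x\|\ge\frac12,\qquad\|u^k-u\|\ge\frac{\varepsilon\lambda_k}4,\qquad1\le k\le(1+c')k_* .$$
Finally, $\lambda_k\ge(k-k_*)/10$. The theorem follows with $c_1=(1+c'/3)c_0$ and $c_2=(1+2c'/3)c_0$, after undoing the index shift in case (E). ∎
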